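# Stability-certified Long Short-Term Memory networks approximate smooth contracting plants with accuracy-independent constants, with application to offset-free Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive controllers based on Long Short-Term Memory (LSTM) models require the weights to pass a norm test for incremental stability. Their margins depend on the contraction rate and the gain that this test certifies. This paper shows that, for smooth plants, these constants need not deteriorate as the model becomes more accurate.

Let a plant with $n_s$ states and $m$ bounded inputs be of class $C^r$, $r\ge 4n_s+2m+8$, and incrementally exponentially stable with rate $\lambda$ on a compact invariant domain. For every $\rho\in(\max\{\lambda,1/2\},1)$ there is a gain $\Gamma$ such that LSTM networks certified with rate $\rho$ and gain $\Gamma$ approximate the plant to any accuracy $\varepsilon$. The approximation holds uniformly in time and in incremental gain, and the width is polynomial in $1/\varepsilon$. The statement fails in general for $\rho<\lambda$, for $C^1$ plants, and for the $\infty$-norm version of the test.

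With more smoothness, every network of an explicit class that fits one finite noise-free experiment is accurate in both senses. For square plants with an invertible steady-state map, sufficiently accurate certified networks give constraint satisfaction and offset-free tracking on the real plant. This requires a feasible start from equilibrium, and slowly varying set-points and output disturbances.

## I. Introduction

Model Predictive Control (MPC) is increasingly designed on recurrent neural networks identified from data [3]. To obtain guarantees, the network is trained under an inequality on its weights that implies Incremental Input-to-State Stability ($\delta$ISS). Such a test was derived for LSTM networks in [2], using Euclidean norms, and for Gated Recurrent Units in [4], using $\infty$-norms. Recurrent Equilibrium Networks [5] are contracting by construction.

Schimperna and Magni [1] combine the LSTM test with a disturbance observer, a reference calculator and constraint tightening. They prove recursive feasibility and convergence when the plant equals its model up to an output disturbance. For the real plant, zero offset is derived as in [6], by assuming that the loop converges and respects the constraints. Kuntz and Rawlings [7] remove the convergence assumption for their offset-free design when the mismatch from a given model is sufficiently small.

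For a given plant, however, asking for a sufficiently accurate certified model is circular. The tolerated mismatch and the admissible set-point speed depend on the certified rate and gain. A more accurate network may have worse constants, and then it tolerates less mismatch. What is needed is a family of models whose error vanishes while the certificate stays fixed.

To the best of the author's knowledge, existing approximation theory does not provide such a family. Following Boyd and Chua [8], echo state networks were shown to be universal for fading-memory systems [9], also when the approximant must itself have fading memory [10]. In continuous time, any contraction rate can be prescribed [11]. These results are qualitative and do not control the gain as the error decreases. Approximation rates are given in [12], [13], but not together with a stability certificate whose constants are independent of the accuracy.

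This paper constructs such a family for the test used in [1], [2].

- Theorem 1 shows that every sufficiently smooth, incrementally exponentially stable plant is a limit of LSTM networks that share one certified gain and one certified rate. Any rate above both the plant's rate and $1/2$ can be used.
- Theorem 2 shows that the rate cannot be lowered in general, that $C^1$ smoothness is not enough, and that the Euclidean norm cannot be replaced by the $\infty$-norm.
- Theorems 3 and 4 use the uniform constants to pass from a finite noise-free experiment to constrained offset-free control of the real plant. They need additional smoothness and an invertible steady-state map, respectively.

Section II describes the plant, the model and the controller. Section III states the results, Section IV treats the pH benchmark of [1], and Section V concludes. The proofs are collected in the Appendix.

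### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm, and $\|v\|_R^2=v^\top Rv$. The spectral radius of $M$ is $\mathrm{sr}(M)$. Inequalities between vectors or matrices hold entrywise, $\circ$ is the entrywise product, and $\mathbf 1$ is a vector of ones. The sigmoid is $\sigma(z)=1/(1+e^{-z})$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

### B. Definitions

Inputs are normalized to $\mathcal U=[-1,1]^m$. A *history* is a sequence $\mathbf u=(u_j)_{j\le-1}$ in $\mathcal U$, and $\|\mathbf u\|=\sup_j\|u_j\|$.

*Definition (contracting system):* A system is contracting with rate $\lambda\in(0,1)$ on a compact positively invariant set if, for some $\mu\ge1$, any two trajectories in that set with the same input satisfy $\|s_k-s'_k\|\le\mu\lambda^k\|s_0-s'_0\|$.

Every exponentially $\delta$ISS system in the sense of [1] on a compact set is contracting. For a continuous contracting system, each input sequence indexed by $\mathbb Z$ determines exactly one trajectory indexed by $\mathbb Z$ in the invariant set. The output at time $0$ is therefore a function of the history, called the *response*.

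## II. Problem formulation and control algorithm

The plant is
$$s_{k+1}=\phi(s_k,u_k),\qquad y_k=\eta(s_k)\in\mathbb R^p, \tag{1}$$
and its response is denoted by $Y$. Set $\nu=2n_s+m+1$, where $n_s$ is the dimension of $s$.

**Assumption 1.** The plant is contracting with rate $\lambda$ on a compact set $\mathcal S\subset\mathbb R^{n_s}$ that is the closure of its interior. The maps $\phi$ and $\eta$ are $C^r$ near $\mathcal S\times\mathcal U$ and $\mathcal S$, with an integer $r\ge2\nu+6$.

### A. LSTM model and stability certificate

The model has $n$ neurons and state $x=(c,h)$:
$$\begin{aligned}
c^+&=\sigma(W_fu+U_fh+b_f)\circ c+\sigma(W_iu+U_ih+b_i)\circ\tanh(W_cu+U_ch+b_c),\\
h^+&=\sigma(W_ou+U_oh+b_o)\circ\tanh(c^+),\qquad \xi=W_yh+b_y .
\end{aligned} \tag{2}$$
It is abbreviated as $x^+=f(x,u)$, $\xi=g(x)$.

Let $\bar\sigma^{\bullet}=\sigma(\|[W_\bullet\ U_\bullet\ b_\bullet]\|_\infty)$ for $\bullet\in\{f,i,o\}$, and $\bar\sigma^c=\tanh\|[W_c\ U_c\ b_c]\|_\infty$. Put $\bar c=\bar\sigma^i\bar\sigma^c/(1-\bar\sigma^f)$, $\bar\sigma^x=\tanh\bar c$, and
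$$\alpha=\tfrac14\bar c\|U_f\|+\bar\sigma^i\|U_c\|+\tfrac14\bar\sigma^c\|U_i\|,\qquad
\beta=\tfrac14\bar c\|W_f\|+\bar\sigma^i\|W_c\|+\tfrac14\bar\sigma^c\|W_i\|,$$
$$A_\delta=\begin{bmatrix}\bar\sigma^f&\alpha\\ \bar\sigma^o\bar\sigma^f&\bar\sigma^o\alpha+\frac14\bar\sigma^x\|U_o\|\end{bmatrix},\qquad
B_\delta=\begin{bmatrix}\beta\\ \bar\sigma^o\beta+\frac14\bar\sigma^x\|W_o\|\end{bmatrix}.$$

**Lemma 1** ([2]; see also [1, Theorem 1]). The set $\mathcal X=\{\|c\|_\infty\le\bar c,\ \|h\|_\infty\le1\}$ is positively invariant. Differences of trajectories in $\mathcal X$ satisfy
$$\begin{bmatrix}\|\Delta c^+\|\\ \|\Delta h^+\|\end{bmatrix}\le A_\delta\begin{bmatrix}\|\Delta c\|\\ \|\Delta h\|\end{bmatrix}+B_\delta\|\Delta u\| .$$

The test imposed in [1] is $\mathrm{sr}(A_\delta)<1$. The next definition records the constants that it certifies.

*Definition (certified network):* For $\rho<1$, the LSTM is *$(\Gamma,\rho)$-certified* if there is $S=\mathrm{diag}(\chi,1)$, $\chi>0$, with
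$$\|SA_\delta S^{-1}\|\le\rho,\qquad \|W_y\|\,\|SB_\delta\|\le\Gamma. \tag{3}$$

Such a network passes the test of [1]. With $\|x\|_*=\|W_y\|(\chi^2\|c\|^2+\|h\|^2)^{1/2}$, Lemma 1 gives
$$\|\Delta x^+\|_*\le\rho\|\Delta x\|_*+\Gamma\|\Delta u\|,\qquad\|\Delta\xi\|\le\|\Delta x\|_* . \tag{4}$$
Hence its response $\Xi$ satisfies
$$\|\Xi(\mathbf u)-\Xi(\mathbf u')\|\le\Gamma\sum_{j\ge0}\rho^j\|u_{-1-j}-u'_{-1-j}\|. \tag{5}$$
The *uniform error* and the *incremental error* of the model are
$$E_0=\sup_{\mathbf u}\|(Y-\Xi)(\mathbf u)\|,\qquad
E_1=\sup_{\mathbf u\ne\mathbf u'}\frac{\|(Y-\Xi)(\mathbf u)-(Y-\Xi)(\mathbf u')\|}{\|\mathbf u-\mathbf u'\|}.$$

An *output-gate LSTM* has $b_c=\mathbf 1$, and all other weights with index $f$, $i$ or $c$ equal to zero. Along its trajectories indexed by $\mathbb Z$, $c\equiv\tanh(1)\mathbf 1$. Let $\tau=\bar\sigma^x=\tanh(\tanh1)$. The variable $\tilde h=2h/\tau-\mathbf 1$ then obeys
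$$\tilde h^+=\tanh(\tilde U\tilde h+\tilde Wu+\tilde b),\qquad\xi=\tilde W_y\tilde h+\tilde b_y, \tag{6}$$
where $\tilde U=\tau U_o/4$, $\tilde W=W_o/2$ and $\tilde W_y=\tau W_y/2$. Every network of the form (6) arises in this way, and
$$A_\delta=\begin{bmatrix}1/2&0\\ \bar\sigma^o/2&\|\tilde U\|\end{bmatrix},\qquad\|W_y\|\,\|SB_\delta\|=\|\tilde W_y\|\,\|\tilde W\|. \tag{7}$$

### B. Observer and reference calculator

In closed loop the output is $y_k=\eta(s_k)+d_{\phi,k}$, where the disturbance is unknown and $\|d_{\phi,k}\|_\infty\le\bar d$. The output must satisfy $y_{min}\le y_k\le y_{max}$ and track set-points $y^0_k\in\mathcal Y^0$. Let $G(u)=Y(\dots,u,u)$ be the steady-state map of (1).

**Assumption 2.** It holds that $m=p$, and $\|u-u'\|\le K_G\|G(u)-G(u')\|$ on $\mathcal U$ for some $K_G$. Moreover, for some $\gamma>0$ and all $y^0\in\mathcal Y^0$,
$$y^0+[-\bar d-\gamma,\bar d+\gamma]^p\subset G(\mathcal U),\qquad y_{min}+2(\bar d+\gamma)\mathbf 1\le y^0\le y_{max}-2(\bar d+\gamma)\mathbf 1 .$$

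The observer is that of [1] with zero gains in the gates. It simulates $x_{k+1}=f(x_k,u_k)$ and filters the residual $d_k=y_k-g(x_k)$:
$$\hat d_{k+1}=\hat d_k+l_d(d_k-\hat d_k),\qquad\hat d_0=d_0,\qquad l_d\in(0,1]. \tag{8}$$
The reference calculator finds $(\bar x_k,\bar u_k)\in\mathcal X\times\mathcal U$ such that
$$\bar x_k=f(\bar x_k,\bar u_k),\qquad g(\bar x_k)+\hat d_k=y^0_k. \tag{9}$$

### C. MPC formulation

Let $d_{max}=\bar d+\gamma/2$ and
$$\alpha_k=\min_j\min\{y_{max(j)}-y^0_{k(j)},\ y^0_{k(j)}-y_{min(j)}\}-2d_{max}\ \ge\gamma .$$
Given $N\ge1$ and a positive definite $R$, the controller applies the first input of a minimizer of
$$\begin{aligned}
\min\ &\sum_{i=0}^{N-1}\big(\|x_{i|k}-\bar x_k\|_*^2+\|u_{i|k}-\bar u_k\|_R^2\big)+\frac{\|x_{N|k}-\bar x_k\|_*^2}{1-\rho^2}\\
\text{s.t. }&x_{0|k}=x_k,\quad x_{i+1|k}=f(x_{i|k},u_{i|k}),\quad u_{i|k}\in\mathcal U,\\
&y_{min}+d_{max}\mathbf 1\le g(x_{i|k})\le y_{max}-d_{max}\mathbf 1\quad(0\le i<N),\\
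&\|x_{N|k}-\bar x_k\|_*\le\alpha_k .
\end{aligned} \tag{10}$$
This is the problem of [1] with state weights taken from (3). The tightening terms for the state estimation error are omitted, since the observer does not correct the model state.

## III. Approximation and offset-free results

### A. Approximation with a fixed certificate

**Theorem 1.** Let Assumption 1 hold, let $\max\{\lambda,1/2\}<\rho<1$, and put
$$\kappa=\frac{\nu+2}{r-2\nu-5}.$$
There is $\Gamma_0<\infty$ such that, for every $\varepsilon\in(0,1]$, some $(\Gamma_0,\rho)$-certified output-gate LSTM satisfies
$$E_0\le\varepsilon,\qquad E_1\le\varepsilon,\qquad n\le\Gamma_0\,\varepsilon^{-\kappa},\qquad\|W_o\|\le\Gamma_0\,\varepsilon^{-\kappa/2}.$$

*Proof:* See Appendices A–D.

**Remark 1.** For $C^\infty$ plants, $\kappa$ can be made arbitrarily small. For plain networks (6), the proof gives the same result with $\|\tilde U\|\le\rho$ for every $\rho\in(\lambda,1)$.

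**Remark 2.** Fitting $\phi$ directly does not prove the theorem. The test ignores cancellations between neurons, and $\phi$ need not contract in any constant metric. The proof instead computes a finite-memory estimate of the state without feedback, and uses a loop only for the small residual. That loop advances $T$ steps at a time, so the conservatism of the test is paid once against a factor $\lambda^T$. Replicating neurons then turns a spectral radius bound into the required norm bound.

The next theorem concerns scalar plants with $y=s$.

**Theorem 2.** Every $(\Gamma,\rho)$-certified LSTM has $\rho\ge1/2$. Moreover, for fixed $\rho$ and all small $\varepsilon$, the following hold.

(a) For $s^+=\lambda s+(1-\lambda)u$ and $\rho<\lambda$, every $(\Gamma,\rho)$-certified LSTM with $E_0\le\varepsilon$ has $\Gamma\ge c_0\,\varepsilon^{-\log(\lambda/\rho)/\log(1/\lambda)}$.

(b) For the $C^1$ plant $s^+=\sum_{j\ge1}2^{-3j/2}\cos(2^j\pi u)$, every $(\Gamma,\rho)$-certified LSTM with $E_0\le\varepsilon$ has $\Gamma\ge c_0\,\varepsilon^{-1/3}$.

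(c) Let the Euclidean norms of the weight matrices in $A_\delta$, $B_\delta$ and (3) be replaced by $\infty$-norms. For $s^+=u+u^3$ and every $\Gamma$, the infimum of $E_0$ over the $(\Gamma,\rho)$-certified networks is then positive.

These statements cover all networks (2), of any width.

*Proof:* See Appendix E.

### B. Identification from one experiment

Fix $\rho$ as in Theorem 1, $\Gamma\ge\Gamma_0$ and $\varepsilon\in(0,1]$. Let $H\ge1$ be the least integer with $2\sqrt m\,\Gamma\rho^H\le(1-\rho)\varepsilon$. Let $\mathcal U_\varepsilon\subset\mathcal U$ be a grid of $O(\varepsilon^{-m})$ points that comes within $(1-\rho)\varepsilon/\Gamma$ of every point of $\mathcal U$.

The experiment starts (1) at the equilibrium of a known constant input. It applies all words of $\mathcal U_\varepsilon^H$ in succession and records the output without noise. Its length is $\exp(O(\log^2(2/\varepsilon)))$.

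A network is *$\varepsilon$-admissible* if:

- it is a $(\Gamma,\rho)$-certified output-gate LSTM with $\|W_o\|\le\Gamma\varepsilon^{-1/2}$;
- started from its own equilibrium for the same constant input, it reproduces every recorded output within $\varepsilon$.

Both conditions involve only the weights and the data.

**Theorem 3.** Let Assumption 1 hold with $r\ge3\nu+7$. Then $\varepsilon$-admissible networks with $n\le\Gamma\varepsilon^{-\kappa}$ exist. Every $\varepsilon$-admissible network satisfies
$$E_0\le5\varepsilon,\qquad E_1\le C\varepsilon^{1/4},$$
where $C$ depends only on $\Gamma$, $\rho$ and $m$.

*Proof:* See Appendix F.

### C. Offset-free result

Put $v_k=\|y^0_{k+1}-y^0_k\|+\|d_{\phi,k+1}-d_{\phi,k}\|$.

**Theorem 4.** Let Assumptions 1 and 2 hold, and fix $\Gamma$, $\rho$, $N$, $R$ and $l_d$. There are $\varepsilon_0,\bar v,C>0$, independent of the network, with the following property.

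Use in (8)–(10) any $(\Gamma,\rho)$-certified LSTM with $E_0,E_1\le\varepsilon_0$. Suppose that plant and model start at their equilibria for a common constant input, that (10) is feasible at $k=0$, and that $v_k\le\bar v$ for all $k$. Then, on the real plant:

1. at all times (9) has a unique solution, (10) is feasible, and the input and output constraints hold;
2. $\limsup_k\|y_k-y^0_k\|\le C\limsup_kv_k$;
3. if $y^0_k$ and $d_{\phi,k}$ converge, then the input and all states converge, and $y_k-y^0_k\to0$.

*Proof:* See Appendix G.

Theorem 4 is a small-gain result in the spirit of [7]. Its thresholds are the same for all $(\Gamma,\rho)$-certified networks, and Theorem 1 shows that this class contains networks that meet them. This gives the following consequence.

**Corollary 1.** Let Assumptions 1 and 2 hold, take $\rho$ as in Theorem 1, and let $\Gamma\ge\Gamma_0$. For all small $\varepsilon$, Theorem 4 applies to the network of Theorem 1. If $r\ge3\nu+7$, it applies to every $\varepsilon$-admissible network. The speed $\bar v$ does not depend on $\varepsilon$.

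**Remark 3.** Problem (10) is feasible at $k=0$ whenever $y_0^0=y_0\in\mathcal Y^0$. If $\bar d=0$, the set $\mathcal Y^0$ may be any compact set in the interior of both $G(\mathcal U)$ and the output constraint set.

## IV. Example

Consider the pH process of [1, Section IV] with the buffer flow at its nominal value:
$$\dot s_{(i)}=\frac{\sum_{j=1}^3q_j(W_{ij}-s_{(i)})}{207\,s_{(3)}}\quad(i=1,2),\qquad
\dot s_{(3)}=\frac{q_1+q_2+q_3-4.59\,(s_{(3)}+11.5)^{0.607}}{207}.$$
The input is $q_3$, and the total inflow lies in $[29.65,34.15]$. The inlet concentrations satisfy $|W_{1j}|\le0.03$ and $0\le W_{2j}\le0.03$. The outflow is below $28.8$ at level $9$ and above $35$ at level $17$. Hence $\mathcal S=[-0.03,0.03]\times[0,0.03]\times[9,17]$ is positively invariant.

On $\mathcal S$ the Jacobian is triangular, with two diagonal entries below $-0.008$ and the third below $-0.0036$. With the sampling time of $10$ s, the plant is therefore contracting with $\lambda=e^{-0.036}<0.965$. The equation defining the pH has a unique solution and a positive derivative with respect to the pH when $s_{(2)}\ge0$. Thus both $\phi$ and $\eta$ are $C^\infty$.

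Theorem 1 then applies with $\rho=0.965$ and $\kappa=10/(r-21)$, for every $r\ge22$. Theorem 3 applies with any $r\ge31$.

## V. Conclusion

For sufficiently smooth contracting plants, the Euclidean $\delta$ISS test for LSTM networks is compatible with arbitrary accuracy at a fixed certified gain. The certified rate can be any number in $(\max\{\lambda,1/2\},1)$. Under the hypotheses of Corollary 1, convergence and constraint satisfaction on the real plant, which are assumed in [1], become consequences of the design.

The results have several limits. The gain $\Gamma_0$ is not the true gain of the plant, and the construction may make it very large. The experiment of Theorem 3 is long and noise-free. No claim is made that gradient-based training finds an admissible network. Disturbances acting on the state equation are not covered.

## Appendix: Proofs

A *shallow net* is a function $\zeta\mapsto a_0+\sum_la_l\tanh(w_l^\top\zeta+b_l)$.

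### A. Shallow approximation with bounded weight sums

The next lemma uses an integral representation in the manner of Barron [14]. It also uses Richter's theorem [15]: given a finite positive measure and $J$ integrable real functions, some positive measure with at most $J$ atoms gives these functions the same integrals.

**Lemma 2.** Let $\mathcal B\subset\mathbb R^{\nu}$ be a box and $r'\ge2\nu+4$. There is $C=C(\mathcal B,r')$ such that, for every $\psi\in C^{r'}(\mathcal B)$ and every integer $D\ge1$, some shallow net $\psi_D$ with at most $CD^\nu$ neurons satisfies
$$\|w_l\|\le CD,\quad\sum_l|a_l|(1+\|w_l\|)^2\le C\|\psi\|_{C^{r'}},\quad\|\psi-\psi_D\|_{C^1(\mathcal B)}\le C\|\psi\|_{C^{r'}}D^{-(r'-2\nu-3)} .$$
Here $\nu$ may be any positive integer.

*Proof.* Assume $\mathcal B=[-1,1]^\nu$ and $\|\psi\|_{C^{r'}}=1$. Put $q=r'-\nu-2$.

*Step 1: one variable.* Let $\varphi\in C_c^\infty(\mathbb R)$, with dyadic frequency decomposition $\varphi=\sum_{j\ge0}\varphi_j$. The function $F_j(t)=\varphi_j(2^{-j}t)$ has spectrum in $[-2,2]$, and $\|F_j\|_{L^1}$ decays faster than every power of $2^{-j}$.

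The Fourier transform of $\tanh'$ is $\pi\omega/\sinh(\pi\omega/2)$. Let $\vartheta$ be a smooth even cut-off equal to $1$ on $[-2,2]$. Let $K$ be the Schwartz function with transform $\mathrm i\,\vartheta(\omega)\sinh(\pi\omega/2)/\pi$. Then $(K*F_j)*\tanh'=F_j'$ and $\int K*F_j=0$, so $(K*F_j)*\tanh=F_j$. Consequently
$$\varphi(t)=\sum_j\int(K*F_j)(b)\tanh(2^jt-b)\,db .$$
This is a mixture of neurons in which all absolute moments of the slope are finite.

*Step 2: several variables.* Extend $\psi$ to a $2\pi$-periodic function with $C^{r'}$ norm at most $C$. Then
$$\psi=a_0+\sum_{\omega\in\mathbb Z^\nu\setminus0}\gamma_\omega\cos(\omega^\top\zeta+\theta_\omega),\qquad|\gamma_\omega|\le C\|\omega\|^{-r'}.$$
By a partition of unity, $\cos t=\sum_{i\in\mathbb Z}\varphi(t-2\pi i)$ for one fixed $\varphi\in C_c^\infty$. For each $\omega$, only $O(\|\omega\|)$ translates are nonzero on $\mathcal B$. Step 1 gives, on $\mathcal B$,
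$$\psi=a_0+\int\tanh(w^\top\zeta+b)\,d\mathfrak m,\qquad\int(1+\|w\|)^q\,d\mathfrak m\le C\sum_{\omega\ne0}\|\omega\|^{q+1-r'}\le C .$$
The measure $\mathfrak m$ can be taken positive because $\tanh$ is odd.

*Step 3: finitely many neurons.* Restrict $\mathfrak m$ to $\|w\|\le D$. The resulting function $\psi^\flat$ is within $CD^{1-q}$ of $\psi$ in $C^1(\mathcal B)$.

Fix a smooth cut-off $\vartheta_0$ equal to $1$ on $\mathcal B$ and supported in $(-\pi,\pi)^\nu$. Apply Richter's theorem to the restricted measure. The functions to be matched are $(1+\|w\|)^q$ and the Fourier coefficients of $\vartheta_0\tanh(w^\top\cdot+b)$ with $\|\omega\|_\infty\le D$. This gives a net $\psi_D$ with $O(D^\nu)$ neurons and the required weight bounds.

The function $\vartheta_0(\psi^\flat-\psi_D)$ has $C^q$ norm at most $C$ and contains no frequency with $\|\omega\|_\infty\le D$. Its $C^1$ norm is therefore at most
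$$C\sum_{\|\omega\|_\infty>D}\|\omega\|^{1-q}\le CD^{\nu+1-q}=CD^{-(r'-2\nu-3)}.\qquad\square$$

The identity on $[-1,1]$ needs a sharper bound. The difference $t-\tanh(\theta t)/\theta$ tends to zero in $C^{r'}[-1,1]$ as $\theta\to0$. Apply Lemma 2 to this difference and add the neuron $\tanh(\theta t)/\theta$. For each $\theta_0>0$, this gives nets for the identity that satisfy the bounds of Lemma 2, with $C$ depending on $\theta_0$, and also
$$\sum_l|a_l||w_l|\le1+\theta_0 . \tag{11}$$

### B. A realization of the plant with small loop gain

From now on $\nu=2n_s+m+1$ and $\varepsilon_D=D^{-(r-2\nu-5)}$. Let $F$ map a box $\mathcal B\subset\mathbb R^{n_z}\times\mathbb R^m$ into $\mathbb R^{n_z}$.

A *network family* for $F$ is a sequence of maps $F_D$ whose components are shallow nets, with at most $CD^\nu$ neurons in total, such that
$$\|w_l\|\le CD,\qquad\sum_l|a_l|(1+\|w_l\|)^2\le C,\qquad\|F-F_D\|_{C^1(\mathcal B)}\le C\varepsilon_D . \tag{12}$$
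Write $w_l=(w_l^z,w_l^u)$, and let $i(l)$ be the component to which neuron $l$ belongs. A nonnegative matrix $\Pi$, independent of $D$, is a *path bound* if
$$\sum_{l:\,i(l)=i}|a_l|\,|w^z_{l(j)}|\le\Pi_{ij}\qquad\text{for all }i,j,D .$$

**Lemma 3.** Let Assumption 1 hold and $\lambda<\rho_1<1$. There are $\mathcal B$, $F$ and a network family with a path bound satisfying $\mathrm{sr}(\Pi)<\rho_1$, such that the following holds. For every input sequence indexed by $\mathbb Z$, there is a sequence $z_k$ with $(z_k,u_k)\in\mathcal B$ and $z_{k+1}=F(z_k,u_k)$, whose last $p$ coordinates are the output of (1).

*Proof.* Extend $\phi$ and $\eta$ to compactly supported $C^r$ maps. Fix $s^\circ\in\mathcal S$. The integers $T,L\ge2$ are chosen below, with
$$t=\mu\lambda^L\operatorname{diam}\mathcal S\le1 .$$

*Step 1: signals.* Define
$$\hat s^0=s^\circ,\qquad\hat s^{j+1}_{k+1}=\phi(\hat s^j_k,u_k),\qquad0\le j\le L+T-2 . \tag{13}$$
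Thus $\hat s^j_k$ is the state obtained by starting from $s^\circ$ at time $k-j$. For $0\le j\le T-1$ put
$$v^j_k=\frac{s_k-\hat s_k^{L+j}}t,\qquad\delta^j_k=v^0_{k-j},\qquad A^j_k=\partial_s\phi(\hat s_k^{L+j},u_k).$$
Contraction gives $\|v^j_k\|\le1$ and $\|\delta^j_k\|\le1$. Let
$$\Phi_t(s,v,u)=\int_0^1(1-\theta)\,\partial_s^2\phi(s+\theta tv,u)[v,v]\,d\theta,\qquad\Phi^j_k=\Phi_t(\hat s^{L+j}_k,v^j_k,u_k).$$
On any fixed box, $\Phi_t$ is bounded in $C^{r-2}$ uniformly in $t\le1$. For $0\le j\le T-2$, Taylor's formula and the definition of $\delta^j$ give
$$v^{j+1}_{k+1}=A^j_kv^j_k+t\Phi^j_k,\qquad\delta^{j+1}_{k+1}=\delta^j_k . \tag{14}$$
Starting from $J^0=I$ and $e^0=0$, define also
$$J^{j+1}_{k+1}=\lambda^{-1}A^j_kJ^j_k,\qquad e^{j+1}_{k+1}=A^j_ke^j_k+\Phi^j_k . \tag{15}$$
Induction on $j$ shows that $v^j_k=\lambda^jJ^j_k\delta^j_k+te^j_k$. One more application of Taylor's formula yields
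$$\delta^0_{k+1}=\frac{\phi(\hat s_k^{L+T-1},u_k)-\phi(\hat s_k^{L-1},u_k)}t+\lambda^{T-1}A_k^{T-1}J_k^{T-1}\delta_k^{T-1}+t\big(A_k^{T-1}e_k^{T-1}+\Phi_k^{T-1}\big). \tag{16}$$
Finally,
$$y_{k+1}=\eta\big(\phi(\hat s^L_k+t\delta^0_k,u_k)\big). \tag{17}$$
Let $z$ collect the variables on the left of (13)–(17), where $v^0=\delta^0$. These equations define $F$.

*Step 2: the box.* The matrix $\lambda^jJ^j_k$ is the derivative of a $j$-step transition map at the point $\hat s^L_{k-j}\in\mathcal S$. Such derivatives have norm at most $\mu\lambda^j$ in the interior of $\mathcal S$, and hence on $\mathcal S$ by continuity. So $\|J^j_k\|\le\mu$.

The coordinates of $\hat s$, $J$, $v$ and $\delta$ therefore range in intervals independent of $T$ and $L$. By (15), those of $e$ range in intervals independent of $L$. Let $\mathcal B$ be the product of these intervals, a box containing $\eta(\mathcal S)$, and $\mathcal U$.

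*Step 3: the family.* Each scalar equation is a sum of $C^{r-2}$ terms, each depending on at most $\nu$ scalar variables. For the middle term of (16), this is seen by splitting it over the columns of $J^{T-1}$. Approximate the delays in (14) as in (11), and every other term by Lemma 2 with $r'=r-2$. This gives (12).

*Step 4: the path bound.* Order the variables in three groups: $(\hat s,J)$, $(\delta,v,e)$ and $y$. The path bound supplied by Lemma 2 and (11) is block triangular. Its first diagonal block is nilpotent and its last one is zero. The term of size $1/t$ in (16) lies outside the diagonal blocks.

The middle block is at most $\Pi^0+t\Pi^1$, where $\Pi^0$ and $\Pi^1$ do not depend on $L$. In $\Pi^0$, the rows of $\delta$ contain only two kinds of entries:

- the delays, which contribute blocks $(1+\theta_0)I$;
- the dependence of $\delta^0$ on $\delta^{T-1}$, with entries at most $C_0\lambda^{T-1}$.

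By Step 2, $C_0$ is independent of both $T$ and $L$. The variables $v^j,e^j$ with $j\ge1$ form no cycle among themselves. Hence
$$\mathrm{sr}(\Pi^0)\le\big(n_sC_0\,[(1+\theta_0)\lambda]^{T-1}\big)^{1/T}.$$
First choose $\theta_0$ with $(1+\theta_0)\lambda<\rho_1$. Then choose $T$ so that the right side is below $\rho_1$. Finally choose $L$ so large that $\mathrm{sr}(\Pi^0+t\Pi^1)<\rho_1$. $\square$

### C. Replication of neurons

For positively homogeneous activations, rescaling the neurons turns a spectral radius condition into a norm condition [16]. This is not possible for $\tanh$. The next lemma obtains the same effect by function-preserving duplication of neurons, an operation used for other purposes in [17]. The estimate is a form of Schur's test.

**Lemma 4.** Let a network family have a path bound with $\mathrm{sr}(\Pi)<\rho_1$. For each $D$ there are a recursion as in (6) and an affine map $\tilde z=z^\circ+V\tilde h$ such that $\tilde z^+=F_D(\tilde z,u)$. With $M=C_1D^{\nu+2}$ and constants independent of $D$,
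$$\|\tilde U\|\le\rho_1,\qquad n\le CM,\qquad\|\tilde W\|\le C\sqrt M,\qquad\|V\|\le C/\sqrt M .$$

*Proof.* Choose $\rho_0\in(\mathrm{sr}(\Pi),\rho_1)$. The vectors $P=(\rho_0I-\Pi)^{-1}\mathbf 1$ and $Q=(\rho_0I-\Pi^\top)^{-1}\mathbf 1$ are positive, and
$$\Pi P\le\rho_0P,\qquad\Pi^\top Q\le\rho_0Q .$$
Discard the neurons with $a_l=0$ and set
$$\pi_l=\sum_j|w^z_{l(j)}|P_j+\theta(1+\|w^u_l\|).$$
By (12), one can choose $\theta>0$, independent of $D$, so that $\sum_{i(l)=i}|a_l|\pi_l\le\rho_1P_i$ for all $i$.

Replace neuron $l$ by
$$m_l=\big\lceil M|a_l|Q_{i(l)}/\pi_l\big\rceil$$
copies, each with outer weight $a_l/m_l$. Then $F_D(z,u)=z^\circ+V\tanh(W^zz+\tilde Wu+b)$, where $V$, $W^z$ and $\tilde W$ collect the weights of the copies. Taking $\tilde U=W^zV$ and $\tilde b=b+W^zz^\circ$ gives the required recursion.

Let $\|z\|_\diamond^2=\sum_i(Q_i/P_i)z_i^2$. The rows of $V$ have disjoint supports. The squared norm of row $i$ is
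$$\sum_{i(l)=i}\frac{a_l^2}{m_l}\le\sum_{i(l)=i}\frac{|a_l|\pi_l}{MQ_i}\le\frac{\rho_1P_i}{MQ_i}.$$
Hence $\|V\tilde h\|_\diamond^2\le(\rho_1/M)\|\tilde h\|^2$ for every vector $\tilde h$.

By the Cauchy–Schwarz inequality and $m_l\pi_l\le M|a_l|Q_{i(l)}+\pi_l$,
$$\|W^zz\|^2\le\sum_lm_l\pi_l\sum_j|w^z_{l(j)}|\frac{z_j^2}{P_j}\le\sum_j\big(M\rho_0Q_j+CD^{\nu+2}\big)\frac{z_j^2}{P_j}.$$
For $C_1$ large enough, the right side is at most $M\rho_1\|z\|_\diamond^2$. The two estimates give $\|\tilde U\|\le\rho_1$ and $\|V\|\le C/\sqrt M$.

Finally, $\pi_l\ge\theta(1+\|w_l^u\|)$ and (12) give
$$n+\|\tilde W\|^2\le\sum_lm_l(1+\|w^u_l\|)^2\le CM\sum_l|a_l|(1+\|w_l^u\|)+CD^{\nu+2}\le CM.\qquad\square$$

### D. Proof of Theorem 1

Choose $\rho_1\in(\lambda,\rho)$ and apply Lemmas 3 and 4. Let the output $\xi$ consist of the last $p$ coordinates of $\tilde z$. All constants below are independent of $D$.

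*Certificate.* By (7),
$$\|SA_\delta S^{-1}\|\le\max\{1/2,\rho_1\}+\frac1{2\chi},$$
which is at most $\rho$ for a fixed large $\chi$. Also $\|\tilde W_y\|\|\tilde W\|\le\|V\|\|\tilde W\|\le C$.

*Uniform error.* Let $|z|_P=\max_i|z_i|/P_i$. The absolute values of the entries of $\partial_zF_D$ are bounded by $\Pi$ everywhere. Thus $F_D$ is globally $\rho_0$-Lipschitz in $z$ for this norm. Since $(z_k,u_k)\in\mathcal B$,
$$|\tilde z_{k+1}-z_{k+1}|_P\le\rho_0|\tilde z_k-z_k|_P+C\varepsilon_D .$$
Both sequences are bounded on $\mathbb Z$, so
$$|\tilde z_k-z_k|_P\le C\varepsilon_D . \tag{18}$$

*Incremental error.* Take two histories and extend them by the same inputs for $k\ge0$. Let $\Delta$ denote differences between the two resulting trajectories.

Letting $D\to\infty$ shows that $F$ is $\rho_0$-Lipschitz in $z$ on $\mathcal B$. It is also Lipschitz in $u$, so $|\Delta z_k|_P\le C\|\mathbf u-\mathbf u'\|$. Write
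$$\Delta z_{k+1}=\Lambda_k(\Delta z_k,\Delta u_k),\qquad\Delta\tilde z_{k+1}=\tilde\Lambda_k(\Delta\tilde z_k,\Delta u_k).$$
Here $\Lambda_k$ and $\tilde\Lambda_k$ are the averages of the Jacobians of $F$ and $F_D$ over the corresponding segments.

The first segment lies in $\mathcal B$. By (18), the second is within $C\varepsilon_D$ of it, point by point. By (12), the second derivatives of $F_D$ are globally bounded by $C$. Hence $\|\tilde\Lambda_k-\Lambda_k\|\le C\varepsilon_D$, and
$$|\Delta\tilde z_{k+1}-\Delta z_{k+1}|_P\le\rho_0|\Delta\tilde z_k-\Delta z_k|_P+C\varepsilon_D\|\mathbf u-\mathbf u'\| .$$

It follows that $E_0,E_1\le C\varepsilon_D$. Take the least $D$ with $C\varepsilon_D\le\varepsilon$. Then $M\le C\varepsilon^{-\kappa}$, and Lemma 4 gives the bounds on $n$ and on $\|W_o\|=2\|\tilde W\|$. $\square$

### E. Proof of Theorem 2

The first diagonal entry of $SA_\delta S^{-1}$ is $\bar\sigma^f$, so $1/2\le\bar\sigma^f\le\rho$.

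**Part (a).** Apply (5) to two histories that differ by $1$ at time $-1-j$ only. This gives
$$(1-\lambda)\lambda^j\le\Gamma\rho^j+2\varepsilon .$$
For the largest $j$ with $(1-\lambda)\lambda^j\ge4\varepsilon$, it follows that $\Gamma\ge\frac12(1-\lambda)(\lambda/\rho)^j$. This is the claimed bound.

**Preliminaries for (b) and (c).** Both plants have the form $s^+=\psi(u)$. Fix a state $(c,h)\in\mathcal X$ produced by some history. The next output $\xi(u)$ of the model then satisfies $|\xi-\psi|\le\varepsilon$ on $[-1,1]$.

For neuron $j$, write
$$c_j^+=\mathsf f\,c_j+\mathsf i\,\mathsf g,\qquad h_j^+=\mathsf o\tanh c_j^+ .$$
The gates $\mathsf f,\mathsf i,\mathsf g,\mathsf o$ are functions of $u$, with input weights $w_f,w_i,w_c,w_o$. Put
$$\ell_j=\bar\sigma^c(|w_f|+|w_i|+|w_o|)+|w_c| .$$
One has $\bar\sigma^i,\bar\sigma^o\ge1/2$, $\bar\sigma^c\le\bar c\le\bar\sigma^c/(1-\rho)$ and $\bar\sigma^x\ge\bar\sigma^c/2$. The second entry of $B_\delta$ is therefore at least $\|\ell\|/8$. With Euclidean norms in (b) and $\infty$-norms in (c),
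$$\sum_j|W_{y(j)}|\ell_j\le\|W_y\|\,\|\ell\|\le8\Gamma . \tag{19}$$

**Part (b).** Integrals are over $[-1,1]$, and $C$ depends only on $\rho$. A gate $\mathsf a$ with input weight $w$ satisfies
$$|\mathsf a'|\le|w|,\qquad\int|\mathsf a'|\le2,\qquad\int|\mathsf a''|\le2|w| .$$
Moreover $|c_j|,|c_j^+|,|\mathsf g|\le C\bar\sigma^c$. The product rule gives
$$|(c_j^+)'|\le C\ell_j,\qquad\int|(c_j^+)'|\le C,\qquad\int|(c_j^+)''|\le C\ell_j .$$
Since
$$|(h_j^+)''|\le|\mathsf o''||c_j^+|+2|\mathsf o'||(c_j^+)'|+|(c_j^+)'|^2+|(c_j^+)''|,$$
it follows that $\int|(h_j^+)''|\le C\ell_j$. By (19), $\int|\xi''|\le C\Gamma$.

For $\Omega=2^k\pi$ with $k\ge1$, orthogonality and two integrations by parts give
$$\int\psi\cos\Omega u=2^{-3k/2},\qquad\int\xi\cos\Omega u=\Omega^{-2}\int\xi''\,(1-\cos\Omega u).$$
Hence $2^{-3k/2}\le2\varepsilon+C\Gamma4^{-k}$. The largest $k$ with $2^{-3k/2}\ge4\varepsilon$ yields $\Gamma\ge c_0\varepsilon^{-1/3}$.

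**Part (c).** Now $C$ depends on $\Gamma$ and $\rho$. For $\varepsilon\le1$,
$$2\le\xi(1)-\xi(-1)\le C\|W_y\|_\infty\bar\sigma^c .$$
By (19), $\ell_j\le C\bar\sigma^c$. Thus $|w_f|,|w_i|,|w_o|\le C$ and $|w_c|\le C\bar\sigma^c$.

There is therefore a strip $|\operatorname{Im}u|<\theta$, independent of the network, on which all gates are holomorphic and bounded by $C$. On this strip each gate satisfies $|\mathsf a'|\le C|w|$, and $|\mathsf g(u)|\le C\bar\sigma^c(1+|u|)$.

Since $|(c_j^+)'|\le C$ there, reducing $\theta$ ensures $|\operatorname{Im}c_j^+|\le\pi/4$. In that region $|\tanh'|\le2$ and $|\tanh z|\le2|z|$. The product rule now gives $|(h_j^+)'|\le C\ell_j(1+|u|)$. By (19),
$$|\xi'(u)|\le C(1+|u|)\quad\text{on the strip.}$$

Suppose that such networks exist for a sequence $\varepsilon\to0$. By Montel's theorem, a subsequence of the functions $\xi$ converges locally uniformly on the strip. The limit equals $u+u^3$ on $[-1,1]$, and hence on the whole strip. Then $1+3u^2\le C(1+|u|)$ for all real $u$, a contradiction. $\square$

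### F. Proof of Theorem 3

Since $\kappa\le1$, the network of Theorem 1 is $\varepsilon$-admissible. Denote its response by $\Xi_*$, and let $\Xi$ be the response of any $\varepsilon$-admissible network.

*Uniform error.* By Theorem 1, $Y$ is a uniform limit of responses that satisfy (5), so $Y$ satisfies (5) too. For each history, the experiment contains one for which the right side of (5) is at most $2\varepsilon$. Hence $E_0\le2\varepsilon+\varepsilon+2\varepsilon$.

*A second-difference bound.* In (6), the arguments of $\tanh$ for two histories $\mathbf u,\mathbf w$ differ by at most $\|\tilde W\|\|\mathbf u-\mathbf w\|/(1-\rho)$. The state increment between the histories $\mathbf u$ and $\mathbf u+\mathbf v$ obeys
$$\Delta^{\mathbf u}_{k+1}=\Lambda^{\mathbf u}_k(\tilde U\Delta^{\mathbf u}_k+\tilde Wv_k),$$
where $\Lambda_k^{\mathbf u}$ is a diagonal matrix of averages of $\tanh'$.

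Suppose that $\mathbf w+\mathbf v$ is also a history. Since $|\tanh''|\le1$,
$$\|\Lambda^{\mathbf u}_k-\Lambda^{\mathbf w}_k\|\le\frac{\|\tilde W\|\|\mathbf u-\mathbf w\|}{1-\rho}.$$
Subtracting the two recursions gives
$$\|\Xi(\mathbf u+\mathbf v)-\Xi(\mathbf u)-\Xi(\mathbf w+\mathbf v)+\Xi(\mathbf w)\|\le\frac{\Gamma\|\tilde W\|}{(1-\rho)^3}\|\mathbf u-\mathbf w\|\|\mathbf v\| . \tag{20}$$
The same holds for $\Xi_*$. In both cases the coefficient is at most $C\varepsilon^{-1/2}$.

*Incremental error.* Let $\Theta=\Xi-\Xi_*$, so that $\|\Theta\|\le6\varepsilon$. Put $\theta=\varepsilon^{3/4}$. If $\|\mathbf v\|\ge\theta$, then
$$\|\Theta(\mathbf u+\mathbf v)-\Theta(\mathbf u)\|\le12\varepsilon^{1/4}\|\mathbf v\| .$$
If $0<\|\mathbf v\|<\theta$, let $K=\lfloor\theta/\|\mathbf v\|\rfloor\ge\theta/(2\|\mathbf v\|)$. The sequences $\mathbf w_i=(1-\theta)\mathbf u+i\mathbf v$, $0\le i\le K$, are histories within $(\sqrt m+1)\theta$ of $\mathbf u$. Averaging (20) over $\mathbf w_0,\dots,\mathbf w_{K-1}$ gives
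$$\|\Theta(\mathbf u+\mathbf v)-\Theta(\mathbf u)\|\le\frac{12\varepsilon}K+C\varepsilon^{-1/2}\theta\|\mathbf v\|\le C\varepsilon^{1/4}\|\mathbf v\| .$$
Since $Y-\Xi_*$ is $\varepsilon$-Lipschitz, $E_1\le C\varepsilon^{1/4}$. $\square$

### G. Proof of Theorem 4

No constant in this proof depends on the network. Take $\varepsilon_0\le\min\{\gamma/2,1/(2K_G)\}$.

**Part 1: references.** One has $\|d_k\|_\infty\le\bar d+E_0\le d_{max}$. By convexity, $\|\hat d_k\|_\infty\le d_{max}$.

Let $\hat G$ be the steady-state map of the model. By Assumption 2,
$$u\mapsto G^{-1}\big(y^0_k-\hat d_k+G(u)-\hat G(u)\big)$$
maps $\mathcal U$ into itself, with Lipschitz constant at most $K_GE_1\le1/2$. Its unique fixed point is $\bar u_k$, so (9) is uniquely solvable.

Put $e_k=d_k-\hat d_k$. Then $e_0=0$ and
$$e_{k+1}=(1-l_d)e_k+d_{k+1}-d_k,\qquad\omega_k:=\|\bar u_{k+1}-\bar u_k\|\le2K_G(v_k+l_d\|e_k\|). \tag{21}$$
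Since $\|d_{k+1}-d_k\|\le\bar v+2\varepsilon_0$, it follows that $\omega_k\le4K_G(\bar v+\varepsilon_0)$. By (4),
$$\|\bar x_{k+1}-\bar x_k\|_*\le\frac{\Gamma\omega_k}{1-\rho}.$$

**Part 2: feasibility and constraints.** By (4), (9) and the definition of $\alpha_k$, every state with $\|x-\bar x_k\|_*\le\alpha_k$ satisfies the tightened output constraints.

Shift the optimal input sequence at time $k$ and append $\bar u_{k+1}$. This candidate satisfies the input and output constraints of (10) at time $k+1$. Its terminal state lies within
$$\rho\Big(\alpha_k+\frac{\Gamma\omega_k}{1-\rho}\Big)$$
of $\bar x_{k+1}$. Since $\alpha_k\ge\gamma$ and $\alpha_{k+1}\ge\alpha_k-\bar v$, the terminal constraint holds provided that
$$\frac{4K_G\Gamma(\bar v+\varepsilon_0)}{1-\rho}+\bar v\le(1-\rho)\gamma .$$
Choose $\bar v$ and $\varepsilon_0$ accordingly. Then (10) is always feasible, and $y_k=g(x_k)+d_k$ satisfies the output constraints.

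**Part 3: decrease of the cost.** Let $J_k$ be the optimal cost. There is $C_2>1$ with
$$J_k\le C_2\|x_k-\bar x_k\|_*^2 .$$
To see this, suppose first that $\|x_k-\bar x_k\|_*\le\gamma$. The constant input $\bar u_k$ is then feasible and costs at most $\|x_k-\bar x_k\|_*^2/(1-\rho^2)$. In the remaining case it suffices that $J_k$ is uniformly bounded. This holds because all states involved are produced by histories, and so lie within $2\sqrt m\,\Gamma/(1-\rho)$ of each other in $\|\cdot\|_*$.

By (4), the candidate of Part 2 costs at most the old cost without its first stage, evaluated with the new references. The triangle inequality for the square root of this quadratic expression gives
$$\sqrt{J_{k+1}}\le\sqrt{1-1/C_2}\,\sqrt{J_k}+C\omega_k . \tag{22}$$
Moreover $\|x_k-\bar x_k\|_*+\|u_k-\bar u_k\|\le C\sqrt{J_k}$.

**Part 4: small gain.** Let $a=\limsup_k\|u_{k+1}-u_k\|$, which is finite, and $v_\infty=\limsup_kv_k$.

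Both $Y$ and $\Xi$ satisfy a bound of the form (5). Compare the histories at times $k$ and $k+1$. Their entries older than $H$ steps contribute to the change of $Y-\Xi$ an amount that vanishes uniformly as $H\to\infty$. The remaining entries are handled by $E_1$. Thus
$$\limsup_k\|d_{k+1}-d_k\|\le v_\infty+E_1a .$$
By (21) and (22), the upper limits of $\|e_k\|$, $\omega_k$ and $\sqrt{J_k}$ are at most $C(v_\infty+E_1a)$. Since
$$\|u_{k+1}-u_k\|\le C\big(\sqrt{J_k}+\sqrt{J_{k+1}}\big)+\omega_k,$$
one obtains $a\le C_3(v_\infty+E_1a)$.

Reduce $\varepsilon_0$ so that $C_3\varepsilon_0\le1/2$. Then $a\le2C_3v_\infty$. Statement 2 follows from
$$y_k-y_k^0=g(x_k)-g(\bar x_k)+e_k .$$

If $y^0_k$ and $d_{\phi,k}$ converge, then $v_\infty=a=0$. The bound (5) for $Y$ gives $\eta(s_k)-G(u_k)\to0$. Hence $G(u_k)$ converges, and so does $u_k$ by Assumption 2. By contraction, $s_k$ and $x_k$ converge to the corresponding equilibria. Finally, $\hat d_k=d_k-e_k$ converges. $\square$
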